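\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Yo}{Y^{\mathrm{o}}}

\begin{document}

\title{Limits of the Cut-Set Bound for\\ Reciprocal Phase-Fading Multi-Way Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the phase-fading AWGN $K$-way channel, in which every node sends a message to all the others and each phase is known only to its receiver. For three nodes with {\em reciprocal} SNRs, the {\em equal-rate} capacity is known to meet the cut-set bound. Three is shown to be the largest number of nodes for which this always holds. For large $K$, reciprocal channels are constructed whose cut-set bound exceeds the equal-rate capacity by a factor of order at least $K^{1/6}/(\ln K)^{1/3}$. For no reciprocal channel does this factor exceed $2K$. With other parameters, the same construction stays below half of its original cut-set bound after every SNR is multiplied by a factor of order $\sqrt{K}/\ln K$. The converses cover all codes, including those that use feedback and any number of rounds of interaction.
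\end{abstract}

\section{Introduction}

In the $K$-way channel, each of $K$ nodes must learn the messages of all the others. For $K=2$ this is Shannon's two-way channel~\cite{shannon}, whose additive white Gaussian noise (AWGN) version was solved by Han~\cite{han}. For $K=3$, Ong~\cite{ong} considered phase-fading AWGN channels that are {\em reciprocal}, in that the two directions of each link have the same signal-to-noise ratio (SNR). He showed that when all nodes use the same rate, decode-forward relaying with network coding attains the cut-set bound, whatever the SNRs are.

Nothing in this statement is particular to three nodes. Decode-forward schemes with network coding exist for every $K$~\cite{xie}, and phase fading makes independent inputs optimal for every cut~\cite{kgg}. One may therefore ask whether the result extends to more nodes, exactly or within a constant factor.

Much of what is known about the cut-set bound concerns fixed gains. There, the bound is achievable for multicast within an additive gap linear in $K$, and, for a single source, within a factor quadratic in the maximum degree~\cite{adt,nnc}. For symmetric diamond networks the factor is at most 14, regardless of the number of relays~\cite{nd}. In the other direction, the bound is strictly loose for Gaussian relay channels~\cite{wo,lo,egn}. Replicating such examples gives an additive gap linear in $K$~\cite{co,wo}, and Wydaeghe~\cite{wyd} has recently obtained a linear additive gap for every computable estimate of the capacity.

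These converses do not answer our question. They give additive gaps in acyclic networks, whereas a reciprocal channel has a backward link for every forward link. Moreover, every node of a $K$-way channel is a destination. It thus needs good incoming links, which by reciprocity are also good outgoing links. A relay cannot be denied the means to talk or to listen without lowering the cut-set bound itself.

In this paper, we show that the three-node result extends neither exactly nor within a constant factor. In our main example, many relays hear the sources weakly and share strong links with a single hub. The hub would like sums of the relays' observations, which a multiple-access channel with fixed gains can compute over the air~\cite{ng}. We show that under phase fading the hub's observation can be replaced, at a small cost, by separate constraints on the individual relays, even though the hub can send feedback. We then bound how much such constraints can reveal about the messages.

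The last step uses reverse hypercontractivity, which was developed as a converse technique by Liu, van Handel, and Verd\'u~\cite{lhv} and applied to a single relay by Liu and \"Ozg\"ur~\cite{lo}. We use it with many correlated observers, as in~\cite{morss}. Other borrowed ideas are credited where they appear.

\subsection{Main Results}

For reciprocal phase-fading AWGN $K$-way channels in which each phase is known only to its receiver, we obtain
\begin{enumerate}
\item for every $K\geq4$, a channel whose equal-rate capacity is strictly below the cut-set bound (Theorem~\ref{th:four});
\item for every sufficiently large $K$, a channel whose cut-set bound exceeds the equal-rate capacity by a factor of order at least $K^{1/6}/(\ln K)^{1/3}$ (Theorem~\ref{th:many}); and
\item for every sufficiently large $K$, a channel that falls short of half of its original cut-set bound even when all powers are raised by a factor of order $\sqrt K/\ln K$ (also Theorem~\ref{th:many}).
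\end{enumerate}

\section{Channel Model}

We use the model of~\cite{ong} with $K$ nodes, normalized so that all powers and noise variances equal one. At time $t\in\{1,\dotsc,n\}$, node $j$ receives
\begin{equation}
\Yo_j[t]=\sum_{i\neq j}\sqrt{\gamma_{ij}}\,e^{\imath\theta_{ij}[t]}X_i[t]+Z^{\mathrm{o}}_j[t].
\end{equation}
We assume the following:
\begin{enumerate}
\item The SNRs $\gamma=(\gamma_{ij})$ are positive, fixed, and known to all nodes. The channel is reciprocal if $\gamma_{ij}=\gamma_{ji}$ for all $i\neq j$.
\item The noises are $\CN(0,1)$ and the phases are uniform on $[0,2\pi)$. All of them are independent.
\item Node $j$ has an independent uniform message of rate $R$. Its input $X_j[t]$ is a function of this message, its past outputs, and the past phases of its incoming links.
\item The inputs satisfy $\sum_t\E|X_j[t]|^2\leq n$.
\end{enumerate}
After $n$ channel uses, each node estimates all the other messages from its own message, outputs, and incoming phases. The equal-rate capacity $C(\gamma)$ is the supremum of the rates $R$ for which the error probability can be made to vanish.

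Rates are in nats. A signal without a time index denotes the whole block, and $Y^{t-1}$ denotes the first $t-1$ symbols of $Y$. We write $\varphi$ for the $\CN(0,I)$ density in any dimension, and put $h_0=\ln(\pi e)$. The constants in $O(\cdot)$ are absolute. We will often use the variational inequality
\begin{equation}
\ln\E_\nu e^{g}\geq\E_\mu g-D(\mu\|\nu). \label{eq:var}
\end{equation}

\section{Bounds to the Equal-Rate Capacity}

\subsection{The Cut-Set Bound}

For a nonempty proper subset $\cS$ of the nodes, let $H_\cS$ be the matrix $(\sqrt{\gamma_{ij}}e^{\imath\theta_{ij}})_{j\notin\cS,\,i\in\cS}$. Independent Gaussian inputs maximize all cuts under phase fading~\cite{kgg}, so the cut-set bound is
\begin{equation}
C(\gamma)\leq\overline C(\gamma)\triangleq\min_{\cS}\frac{\Psi(\cS)}{|\cS|},
\qquad \Psi(\cS)\triangleq\E\ln\det(I+H_\cS H_\cS^*).
\end{equation}
In this notation, \cite[Thm.~3]{ong} says that $C=\overline C$ for all reciprocal channels with $K=3$.

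\begin{lemma}\label{le:cut}
$\Psi(\cS)$ is nondecreasing in each $\gamma_{ij}\geq0$. For reciprocal channels, $\overline C(\gamma)\leq2K\,C(\gamma)$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{le:cut}]
By the Cauchy--Binet formula, $\det(I+HH^*)$ is the sum of the squared moduli of all square minors of $H$, the empty minor being one. Its logarithm is therefore subharmonic in each entry, and averages over circles are nondecreasing in the radius. This gives the first claim.

Let $\lambda=\min_\cS\Psi(\cS)$. Reciprocity gives $\Psi(\cS)=\Psi(\cS^c)$, so $\overline C\leq2\lambda/K$. By Hadamard's inequality, for every $\cS$ some $j\notin\cS$ has $\ln(1+\sum_{i\in\cS}\gamma_{ij})\geq\lambda/K$. Starting from any node, we can thus order the nodes so that each later node has this property with respect to its predecessors. Multi-hop decode-forward~\cite{kgg,xk} delivers the first node's message to all nodes at any rate below the smallest of these logarithms. Time sharing among the $K$ messages gives $C\geq\lambda/K^2$.
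\end{IEEEproof}

\subsection{Two Tools for Tighter Outer Bounds}

The first tool splits the noise so that selected links can be replaced by signals that all nodes see.

\begin{lemma}\label{le:public}
Declare some directed links {\em public}, and let $0<\eta<1/K$. For each node $v$, choose $s_v>0$ such that $\eta s_v$ is at least the total SNR of the public links leaving $v$. Consider the {\em enhanced channel} in which
\begin{enumerate}
\item all nodes observe $F_v=\sqrt{s_v}X_v+N_v$ for every $v$, with independent $\CN(0,1)$ noises;
\item each node privately observes its incoming phases, and the sum of its non-public links in noise of variance $1-K\eta$; and
\item all nodes share a sequence $\Xi$ of auxiliary Gaussian variables, independent over time and of everything else.
\end{enumerate}
For a suitable law of $\Xi$, the nodes can simulate the original channel exactly.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{le:public}]
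Let $g_v\in\mathbb R^K$ have $w$-th entry $\sqrt{\gamma_{vw}}$ if $v\to w$ is public, and zero otherwise. The matrix $\eta I-g_vg_v^T/s_v$ is positive semidefinite. Take it as the covariance of $\Xi_v[t]$. Then $g_vF_v/\sqrt{s_v}+\Xi_v$ equals $g_vX_v$ plus $\CN(0,\eta I)$ noise. Node $w$ multiplies the $w$-th entry by $e^{\imath\theta_{vw}}$ (with $\theta_{ww}=0$), sums over all $v$, and adds its private observation.
\end{IEEEproof}

The second tool lets us replace the observations of many receivers by correlated noise that carries no message.

\begin{lemma}\label{le:rhc}
Let $0<\rho<1$ and $\tilde Y_r=\sqrt\rho\,N+\sqrt{1-\rho}\,N_r$ for finitely many $r$, where $N$ and the $N_r$ are independent $\CN(0,I_n)$ vectors. For all bounded functions $f_r\geq0$, probability laws $\mu_r$, and $\zeta\in\CC^n$,
\begin{equation}
\ln\E\prod_rf_r(\tilde Y_r)\geq\sum_r\Big[\E_{\mu_r}\ln f_r-\frac{D(\mu_r\|\CN(\zeta,I))}{1-\rho}\Big]-\frac{\|\zeta\|^2}{\rho}.
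\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{le:rhc}]
Condition on $N$, and use \eqref{eq:var} to shift its mean to $\zeta/\sqrt\rho$. The left side is then at least
\[
\sum_r\E\ln\E[f_r(\zeta+\tilde Y_r)\mid N]-\|\zeta\|^2/\rho .
\]
Borell's reverse hypercontractive inequality~\cite{borell} (see also \cite[Lemma~2]{lo} with $q=0$) states that
\[
\E\ln\E[f(\tilde Y_r)\mid N]\geq\frac{1}{1-\rho}\ln\E\big[f(N)^{1-\rho}\big]\quad\text{for } f\geq0 .
\]
Apply it to $f=f_r(\zeta+\cdot)$, and then apply \eqref{eq:var} with $g=(1-\rho)\ln f_r$.
\end{IEEEproof}

Note that the energy $\|\zeta\|^2$ is charged once, however many receivers there are.

\section{Equal-Rate Capacity with Four or More Nodes}

In this section, we prove that the three-node result has no exact extension.

\begin{theorem}\label{th:four}
For every $K\geq4$, there is a reciprocal phase-fading AWGN $K$-way channel with $C(\gamma)<\overline C(\gamma)$.
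\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:four}]
Call nodes $1,\dotsc,K-2$ the sources, and call the other two nodes $p$ and $q$. Put
\[
R^*=\frac{\ln2}{K-2},\qquad\beta=e^{(K-1)R^*}-\frac32\in\Big(\frac12,\frac43\Big),\qquad\epsilon=10^{-5}K^{-2}.
\]
The SNR is $2$ between any two sources, $1/2$ between node 1 and each of $p$ and $q$, $\beta$ between $p$ and $q$, and $\epsilon$ for all other pairs.

By Lemma~\ref{le:cut}, a cut that splits the sources has $\Psi\geq\ln3\geq(K-1)R^*$. A cut that isolates $p$ or $q$ has $\Psi\geq\ln(3/2+\beta)=(K-1)R^*$. The cut between the sources and $\{p,q\}$ has $\Psi\geq\ln2=(K-2)R^*$, with at most $K-2$ nodes on either side. Hence $\overline C\geq R^*$.

Now consider reliable codes of rate $R$. Apply Lemma~\ref{le:public} with $\eta=1/(10K)$, making public all links of SNR $\epsilon$ and all links leaving $p$ or $q$. We may take $s_p=s_q=20K$, and $s_v=20K\epsilon$ for the sources. After rotation and scaling, the private observation of $r\in\{p,q\}$ is
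\[
Y_r=S+Z_r,\qquad S=X_1/\sqrt{1.8},
\]
with unit-variance noise. Let $W$ collect the sources' messages. Let $\Omega$ collect the other messages, all phases, $\Xi$, and the sources' private noises. Unless we say otherwise, laws and information quantities are conditioned on $\Omega$ and then averaged.

The sources' inputs at time $t$ are functions of $(W,F^{t-1})$, and $X_r[t]$ is a function of $(Y_r^{t-1},F^{t-1})$ for $r\in\{p,q\}$. The joint density therefore factorizes, so that $Y_p^{t}$ and $Y_q^{t}$ are independent given $(W,F^{t})$. Let $\mu_r$ be the law of $Y_r$ given $(W,F)$. Since $h(Y_p,Y_q,F|W)=(K+2)nh_0$,
\begin{equation}
\Gamma\triangleq\sum_{r\in\{p,q\}}\E D(\mu_r\|\CN(S,I))=2nh_0-h(Y_p,Y_q|W,F)=h(F|W)-Knh_0. \label{eq:gamma4}
\end{equation}

We compare the true law $P$ of $(W,F)$ with a law $Q$ defined as follows. Run the encoders of $p$ and $q$ on the vectors $\tilde Y_p,\tilde Y_q$ of Lemma~\ref{le:rhc}, with $F_v=N_v$ for every source $v$. At the end, draw $W$ from the true conditional law $P(W|F,Y_p)$, evaluated at $Y_p=\tilde Y_p$. Then
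\[
Q(W,F)=\E\big[f_p(\tilde Y_p)f_q(\tilde Y_q)\big]\prod_{v\leq K-2}\varphi(F_v).
\]
Here the expectation is over $\tilde Y_p,\tilde Y_q$ only, $f_q$ is $\varphi(F_q-\sqrt{s_q}X_q)$ viewed as a function of $Y_q$, and $f_p$ is $\varphi(F_p-\sqrt{s_p}X_p)P(W|F,Y_p)$ viewed as a function of $Y_p$. Lemma~\ref{le:rhc} with $\zeta=S$ and $\rho=0.9$ gives
\[
\E\ln Q(W,F)\geq-Knh_0-20K^2\epsilon n-H(W|F,Y_p)-10\Gamma-0.62n .
\]
On the other hand, $\E\ln Q(W,F)\leq\E\ln P(W,F)=-H(W)-Knh_0-\Gamma$. As node $p$ decodes $W$, Fano's inequality yields
\begin{equation}
(K-2)nR\leq0.62n+9\Gamma+20K^2\epsilon n+o(n). \label{eq:four1}
\end{equation}

It remains to bound $\Gamma$. With $N'$ a fresh $\CN(0,1)$ variable, let
\[
I_{rt}(s)=I\big(X_r[t];\sqrt sX_r[t]+N'\,\big|\,W,F^{t-1}\big).
\]
This is concave in $s$ and vanishes at zero~\cite{gsv}. From \eqref{eq:gamma4}, the chain rule, and $\beta>1/2$,
\begin{equation}
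\Gamma\leq\sum_{r\in\{p,q\}}\sum_tI_{rt}(20K)\leq40K\sum_{r\in\{p,q\}}\sum_tI_{rt}(\beta). \label{eq:four2}
\end{equation}
For the next step we drop the conditioning on $\Omega$. The phases at time $t$ are independent of the inputs at time $t$, so the received powers add and $h(\Yo_q)\leq nh_0+n\ln(3/2+\beta+K\epsilon)$. Node $q$ decodes $K-1$ messages, and so
\[
h(\Yo_q\mid\text{all messages, all phases})\leq nh_0+n\delta+o(n),\qquad\delta\triangleq(K-1)(R^*-R)+K\epsilon .
\]
Expand the left side by the chain rule. In the $t$-th term, condition further on $F^{t-1}$, $Y_q^{t-1}$, $\Xi^{t-1}$, and the sources' private noises. The sources' inputs at time $t$ are then known. By the conditional independence noted above, $X_p[t]$ has the same law as it has given $(W,F^{t-1},\Omega)$. So the $t$-th term is at least $h_0+I_{pt}(\beta)$, and $\sum_tI_{pt}(\beta)\leq n\delta+o(n)$. The same holds with $p$ and $q$ exchanged.

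Substituting into \eqref{eq:four1} and \eqref{eq:four2}, every achievable $R$ satisfies
\[
(K-2)R\leq0.63+720K(K-1)(R^*-R).
\]
As $(K-2)R^*=\ln2>0.63$, it follows that $C<R^*\leq\overline C$.
\end{IEEEproof}

\section{Outer Bounds for Hops with Many Relays}

The preceding proof made each relay's input public. This produced the product form needed in Lemma~\ref{le:rhc}, but with many relays it gives away too much. We now derive a cheaper substitute.

\subsection{For the Multiple-Access Hop}

Let $M\geq2$, and let $x\in\CC^{M\times n}$ be random, with columns $x[t]$. A receiver observes $\mathsf O=(u,y)$, where
\begin{equation}
y[t]=u[t]^Tx[t]+z[t], \label{eq:mac}
\end{equation}
the entries of $u$ are independent and uniform on the unit circle, and $\E|z[t]|^2=1$. Because of feedback, we do not assume that $x$ is independent of $(u,z)$.

Let $\|\cdot\|_\infty$ denote the largest modulus among the $2M$ real coordinates of a vector. For a random vector $d=(d_1,\dotsc,d_n)$ of nonnegative integers, write $\bar d=\sum_t\E d_t$. We say that a random variable $V$ {\em confines $x$ at levels $d$} if $V$ determines both $d$ and a center $b$ with $\|x[t]-b[t]\|_\infty\leq e^{d_t}$ for all $t$.

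We begin with a Fourier estimate of the kind used for small-ball probabilities.

\begin{lemma}\label{le:ball}
For $\Delta\in\CC^{k\times M}$, let $\Phi(\Delta)=\E\exp(-\|\Delta u[1]\|^2)$. There is a set $\cJ$ containing all but at most $4k$ of the columns such that
\[
\ln\det(I+\Delta_\cJ\Delta_\cJ^*)\leq-\ln\Phi(\Delta)+O(k\ln M).
\]
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{le:ball}]
For $\xi\sim\CN(0,I_k)$ we have $e^{-\|v\|^2}=\E e^{2\imath\operatorname{Re}\xi^*v}$. Hence $\Phi(\Delta)=\E\prod_rJ_0(2|\xi^*\Delta_r|)$, where $\Delta_r$ is the $r$-th column and $J_0$ is the Bessel function. Since $|J_0(s)|\leq\min\{1,s^{-1/2}\}$, the function $|J_0(2|w|)|^5$ is integrable over $\CC$.

For $i=1,\dotsc,5$ in turn, choose a square minor of largest modulus among the columns not yet used, allowing the empty minor. Let $B_i$ be its column set and $\omega_i$ its modulus, so that $\omega_1\geq\dotsb\geq\omega_5\geq1$. Given the entries of $\xi$ outside the rows of this minor, the vector $(\xi^*\Delta_r)_{r\in B_i}$ has density at most $\omega_i^{-2}$. H\"older's inequality then gives
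\[
\Phi(\Delta)\leq\prod_{i=1}^5\Big(\E\prod_{r\in B_i}|J_0(2|\xi^*\Delta_r|)|^5\Big)^{1/5}\leq e^{O(k)}\omega_5^{-2}.
\]
Let $\cJ$ be the complement of $B_1\cup\dotsb\cup B_4$. The matrix $\Delta_\cJ$ has at most $(M+1)^k$ square minors, so $\det(I+\Delta_\cJ\Delta_\cJ^*)\leq(M+1)^k\omega_5^2$.
\end{IEEEproof}

The next lemma says that if the receiver learns little about $x$, then a moderate amount of side information places $x$ in a small box. Its proof considers inputs that give the same output, in the spirit of the aligned image sets of Davoodi and Jafar~\cite{dj}. We take $k+1$ such inputs, which divides by $k$ the effect of whatever the feedback has revealed about the phases.

\begin{lemma}\label{le:refine}
Suppose that $V$ confines $x$ at levels $d$ with $\bar d<\infty$, and that $I(\mathsf O;x,V)\leq n\Lambda$. For every integer $k\geq1$, one can generate levels $d'$ and a center $b'$ from $(V,x)$ and fresh randomness, such that $\|x[t]-b'[t]\|_\infty\leq e^{d'_t}$ for all $t$, and
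\begin{align}
2\bar d'&\leq I(\mathsf O;x|V)+n\Lambda/k+O(n\ln M), \label{eq:ref1}\\
I(x;b'|V,d')&\leq n\Lambda+H(d')+10k(\bar d-\bar d')+O(kn\ln M). \label{eq:ref2}
\end{align}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{le:refine}]
Let $x^{(0)}=x,x^{(1)},\dotsc,x^{(k)}$ be independent and identically distributed given $(\mathsf O,V)$. Let $\Delta_t$ have the rows $x^{(i)}[t]-x^{(0)}[t]$, $1\leq i\leq k$. Each entry of $\Delta_tu[t]$ is a difference of two variables distributed as $z[t]$, so $\E\|\Delta_tu[t]\|^2\leq4k$. Applying \eqref{eq:var} to the law of $u$ given the copies, we get
\begin{align}
-\sum_t\E\ln\Phi(\Delta_t)-4kn&\leq I(u;x^{(0)},\dotsc,x^{(k)})\nonumber\\
&\leq I(\mathsf O;V)+(k+1)I(\mathsf O;x|V)\;\leq\;n\Lambda+kI(\mathsf O;x|V), \label{eq:copies}
\end{align}
where the second step uses the conditional independence of the copies.

Let $\cJ_t$ be the set given by Lemma~\ref{le:ball} for $\Delta_t$. Let $\mathcal U_{it}$ be the span of the first $i-1$ rows of $\Delta_t$ and of the unit vectors indexed outside $\cJ_t$. Its complex dimension is at most $5k$. Let $\epsilon_{it}$ be the Euclidean distance from row $i$ to $\mathcal U_{it}$. Gram--Schmidt orthogonalization of the rows of $[\,I\;\;(\Delta_t)_{\cJ_t}]$ shows that the determinant in Lemma~\ref{le:ball} is at least $\prod_i(1+\epsilon_{it}^2)$. So, by \eqref{eq:copies}, some fixed $i$ satisfies
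\[
\sum_t\E\ln(1+\epsilon_{it}^2)\leq I(\mathsf O;x|V)+n\Lambda/k+O(n\ln M).
\]
Setting $d'_t=\big\lceil\ln\big(2\sqrt{1+\epsilon_{it}^2}\big)\big\rceil$ gives \eqref{eq:ref1}.

Since $V$ confines every copy, row $i$ has norm at most $3Me^{d_t}$. In particular, $e^{d'_t}\leq22Me^{d_t}$. The ball of radius $3Me^{d_t}$ in $\mathcal U_{it}$ has an $(e^{d'_t}/2)$-net of size at most
\[
\big(1+12Me^{d_t-d'_t}\big)^{10k}\leq\big(34Me^{d_t-d'_t}\big)^{10k}.
\]
Let $b'[t]$ be $x^{(0)}[t]$ plus the net point nearest to the projection of row $i$ on $\mathcal U_{it}$. Then $\|x^{(i)}[t]-b'[t]\|\leq\epsilon_{it}+e^{d'_t}/2\leq e^{d'_t}$.

Write $x^{(<i)}=(x^{(0)},\dotsc,x^{(i-1)})$. There are at most $(M+1)^{4k}$ choices of each $\cJ_t$, so
\[
H(b'|V,d',x^{(<i)})\leq10k(\bar d-\bar d')+O(kn\ln M).
\]
Also, $I(x^{(i)};x^{(<i)}|V,d')\leq I(x^{(i)};\mathsf O|V)+H(d')\leq n\Lambda+H(d')$. Adding the two bounds proves \eqref{eq:ref2} with $x^{(i)}$ in place of $x$. Finally, $(V,x^{(i)})$ and $(V,x)$ have the same law, so we may apply the conditional law of $(d',b')$ given $(V,x^{(i)})$ to $(V,x)$.
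\end{IEEEproof}

The center $b'$ depends on all coordinates of $x$ jointly. We now replace it by constraints on single coordinates, using the halving algorithm from online learning~\cite{littlestone}.

\begin{lemma}\label{le:halve}
Let $(V,d,b,x)$ satisfy $\|x[t]-b[t]\|_\infty\leq e^{d_t}$ for all $t$, with $I(x;b|V,d)<\infty$. There is a function $L=L(V,d,x)$, which is almost surely a finite string, such that
\begin{enumerate}
\item $H(L)=O\big((n+I(x;b|V,d))\ln M\big)$; and
\item for each value of $(V,d)$, the points of $\CC^{M\times n}$ that produce a given finite string form a product of real intervals, those for time $t$ having length at most $2e^{d_t}$.
\end{enumerate}
In particular, $(V,d,L)$ confines $x$ at levels $d$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{le:halve}]
Let $\mu$ be the law of $b$ given $(V,d)$. We keep a set of candidate centers, initially all of $\CC^{M\times n}$, and process $t=1,\dotsc,n$ in order. At time $t$, compute the median of each real coordinate of $b[t]$ under $\mu$ conditioned on the candidates.
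\begin{itemize}
\item If every real coordinate of $x[t]$ is within $e^{d_t}$ of its median, write ``next'' and move to time $t+1$.
\item Otherwise, write the first coordinate for which this fails, and the sign of the deviation. Keep only the candidates lying strictly on that side of the median, and repeat time $t$.
\end{itemize}
If the candidates' mass reaches zero or the procedure never ends, let $L$ be a failure symbol. Every test constrains one coordinate to an interval, which proves the second property.

The set $\mathcal B(x)$ of centers within $e^{d_t}$ of $x[t]$ for all $t$ is never discarded, and each step of the second kind at least halves the candidates' mass. So there are at most $-\log_2\mu(\mathcal B(x))$ such steps. The law of $b$ given $(V,d,x)$ is supported on $\mathcal B(x)$, which implies $-\E\ln\mu(\mathcal B(x))\leq I(x;b|V,d)$. The strings form a prefix-free set over $4M+1$ letters, and the first property follows.
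\end{IEEEproof}

\subsection{For the Broadcast Hop with Feedback}

In the proof of Theorem~\ref{th:four}, the signal $S$ was determined by the conditioning variables. When the sources hear the relays privately, this is no longer so. The next lemma bounds the resulting loss.

\begin{lemma}\label{le:feedback}
Let $Y_r=S_r+Z_r\in\CC^n$ for $r$ in a finite set $\mathcal R$, and let $Y=(Y_r)_r$. Suppose that $\E|Z_r[t]|^2=1$, and that $S_r[t]$ is a square-integrable function of $(V,Y^{t-1})$. Put
\[
\hat S_r=\E[S_r|V],\qquad\Gamma=|\mathcal R|nh_0-h(Y|V),\qquad B=\sum_r\E\big\|\E[S_r|V,Y_r]-\hat S_r\big\|^2 .
\]
Then $\sum_r\E D\big(P_{Y_r|V}\|\CN(\hat S_r,I)\big)\leq(\sqrt\Gamma+\sqrt B)^2$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{le:feedback}]
We use F\"ollmer's formula for relative entropy~\cite{follmer,lehec}. For a square-integrable complex variable $A$ and an independent $N'\sim\CN(0,1)$, set $A_\alpha=\alpha A+\sqrt{\alpha(1-\alpha)}N'$ and $\xi_\alpha=(A-A_\alpha)/(1-\alpha)$. The formula states that, for every $\zeta\in\CC$,
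\begin{equation}
D(P_A\|\CN(\zeta,1))=\int_0^1\E\big|\E[\xi_\alpha|A_\alpha]-\zeta\big|^2\,d\alpha . \label{eq:follmer}
\end{equation}
(It is also the I-MMSE relation~\cite{gsv} at SNR $\alpha/(1-\alpha)$.)

Take $A=Y_r[t]$, $\mathcal G_1=(V,Y_r^{t-1},A_\alpha)$, and $\mathcal G_2=(V,Y^{t-1},A_\alpha)$. Then
\begin{equation}
\E\big[\xi_\alpha-\hat S_r[t]\,\big|\,\mathcal G_1\big]
=\E\Big[\E\big[\xi_\alpha-S_r[t]\,\big|\,\mathcal G_2\big]\,\Big|\,\mathcal G_1\Big]
+\E\big[S_r[t]-\hat S_r[t]\,\big|\,\mathcal G_1\big]. \label{eq:split}
\end{equation}
Consider the squared norm $\sum_{r,t}\int_0^1\E|\cdot|^2d\alpha$. By \eqref{eq:follmer} and the chain rule, its value on the left side of \eqref{eq:split} is the sum we wish to bound. By Jensen's inequality and \eqref{eq:follmer}, its value on the first term on the right is at most
\[
\sum_{r,t}\E D\big(P_{Y_r[t]|V,Y^{t-1}}\|\CN(S_r[t],1)\big)=\sum_{r,t}\big(h_0-h(Y_r[t]|V,Y^{t-1})\big)\leq\Gamma .
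\]
Its value on the second term is at most $B$, because $\mathcal G_1$ is a function of $(V,Y_r,N')$. The triangle inequality completes the proof.
\end{IEEEproof}

\section{Equal-Rate Capacity with Many Nodes}

Write $\kappa\gamma$ for the channel obtained by multiplying every SNR by $\kappa$. We have the following:

\begin{theorem}\label{th:many}
There is an absolute constant $c$ with this property. Let $G\geq2$, $\kappa\geq1$, and $K\geq4$ be integers with $K\geq4\kappa^2G^6\lceil\ln K\rceil^2$. Then some reciprocal phase-fading AWGN $K$-way channel $\gamma$ satisfies
\begin{equation}
C(\kappa\gamma)\leq\frac cG\,\overline C(\gamma).
\end{equation}
\end{theorem}

For large $K$, taking $\kappa=1$ and the largest admissible $G$ gives a ratio $\overline C/C$ of order at least $K^{1/6}/(\ln K)^{1/3}$. Taking a constant $G>2c$ instead gives $C(\kappa\gamma)<\overline C(\gamma)/2$ with $\kappa$ of order $\sqrt K/\ln K$.

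\begin{IEEEproof}[Proof of Theorem~\ref{th:many}]
Set
\[
\ell=\lceil\ln K\rceil,\quad a=G^2\ell,\quad m=\kappa^2G^4\ell,\quad M=am,\quad\tau=\kappa G^3\ell,\quad\rho=\frac1{G^2\ell}.
\]

{\em 1) The channel.}
Node 0 is the hub. There are $M\leq K/4$ relays, forming $a$ groups of $m$. The remaining nodes, at least $K/2$ in number, are the sources. Each group $i\in\{1,\dotsc,a\}$ is assigned its own source, called source $i$. The SNR is
\begin{itemize}
\item $2^a$ between any two sources, and between the hub and each relay;
\item $1/m$ between source $i$ and each relay of group $i$; and
\item $K^{-4}$ for all other pairs.
\end{itemize}
A cut crossed by a link of SNR $2^a$ has $\Psi\geq a\ln2$. Any other cut separates the sources from the rest. With the weakest links deleted, its matrix has $a$ singular values equal to one, so again $\Psi\geq a\ln2$ by Lemma~\ref{le:cut}. Therefore
\begin{equation}
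\overline C(\gamma)\geq(a\ln2)/K. \label{eq:cutlow}
\end{equation}

{\em 2) The enhanced channel.}
Consider reliable codes of rate $R$ for $\kappa\gamma$. Apply Lemma~\ref{le:public} with $\eta=1/(2K)$, making public the weakest links and all links leaving the hub. Since $\kappa\leq K$, we may take $s_0=2\kappa K^22^a$ and $s_v=2/K$ for $v\neq0$. After rotation and scaling, relay $r$ of group $i$ privately observes
\[
Y_r=S_i+Z_r,\qquad S_i=\sqrt{2\kappa/m}\,X_i,\qquad\E\|S_i\|^2\leq\cE\triangleq2\kappa n/m,
\]
with unit-variance noise. The hub observes $\mathsf O=(u,y)$ as in \eqref{eq:mac}, with $x_r=\sqrt{2\kappa2^a}X_r$ and $u_r=e^{\imath\theta_{r0}}$.

Let $W$ collect the sources' messages, and let $Y=(Y_r)_r$. Let $\Omega$ collect the other messages, $\Xi$, the sources' private noises, and all phases {\em except} those in $u$. As before, everything is conditioned on $\Omega$ and then averaged. At time $t$,
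\begin{itemize}
\item the input of relay $r$ is a function of $(Y_r^{t-1},F^{t-1})$;
\item the input of the hub is a function of $(\mathsf O^{t-1},F^{t-1})$; and
\item the inputs of the sources are functions of $(W,Y^{t-1},F^{t-1})$.
\end{itemize}
The hub decodes $W$ from $(\mathsf O,F)$. By Fano's inequality and \eqref{eq:cutlow}, it suffices to prove
\begin{equation}
I(W;\mathsf O,F)=O(na/G). \label{eq:goal}
\end{equation}

We take densities of $u$ with respect to its uniform law, so that $h(\mathsf O,Y,F|W)=(M+K+1)nh_0$. The power constraints give $h(F)\leq Knh_0+O(na)$ and $h(\mathsf O)\leq nh_0+O(na)$. The chain rule gives $h(Y|W,F)\leq Mnh_0$, while $h(Y,F|W)\geq h(Y,F|W,u,z)=(M+K)nh_0$. Consequently, for some $\Lambda=O(a)$,
\begin{align}
I(\mathsf O;W,F,Y)&=h(\mathsf O)+h(Y,F|W)-h(\mathsf O,Y,F|W)\leq n\Lambda, \label{eq:budget1}\\
h(Y|W,F)&\geq Mnh_0-n\Lambda. \label{eq:budget2}
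\end{align}

{\em 3) Side information.}
We build a sequence $V_0,\dotsc,V_{G+1}$, each term of which contains the previous one. Every stage ends with a {\em pinning} step, a device taken from~\cite{montanari,rt}. Let $V$ denote the current side information. As long as some relay $r$, in some group $i$, has
\[
\E\big\|\E[S_i|V,Y_r]-\E[S_i|V]\big\|^2>\cE/\tau ,
\]
we append $Y_r$ to $V$ and call $r$ pinned. This raises $\E\|\E[S_i|V]\|^2$ by more than $\cE/\tau$. That quantity never decreases and is at most $\cE$. So at most $\tau$ relays per group are pinned over all stages. The identity of the pinned relays is not random.

Let $d^0_t=\lceil\ln\max\{1,\|x[t]\|_\infty\}\rceil$, and obtain $V_0$ from $(W,F,d^0)$ by pinning. For $j\geq1$, apply Lemma~\ref{le:refine} to $V_{j-1}$ with $k=G$ to get $(d^j,b^j)$, and then Lemma~\ref{le:halve} to get a string $L^j$. Obtain $V_j$ from $(V_{j-1},d^j,L^j)$ by pinning. The center $b^j$ is not included.

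Each $V_j$ confines $x$ at levels $d^j$. Also, $(x,V_j)$ is generated from $(W,F,Y)$ and fresh randomness, so \eqref{eq:budget1} supplies the hypothesis of Lemma~\ref{le:refine}. The power constraint (for $j=0$) and \eqref{eq:ref1} (for $j\geq1$) give $\bar d^j=O(na)$. For the probability law $\nu(d)=\prod_t[(d_t+1)(d_t+2)]^{-1}$, Jensen's inequality then gives
\begin{equation}
H(d^j)\leq-\E\ln\nu(d^j)=O(n\ell). \label{eq:levels}
\end{equation}

Since $\sum_{j=1}^G(\bar d^j-\bar d^{j+1})\leq\bar d^1$, some $j^*\in\{1,\dotsc,G\}$ has $\bar d^{j^*}-\bar d^{j^*+1}\leq O(na/G)$. Write $d=d^{j^*}$ and
\[
V=V_{j^*}=(W,F,\cL,Y_T),
\]
where $T$ is the set of relays pinned so far, and $\cL$ lists the levels and strings up to stage $j^*$. Let $T^c$ be the set of the other relays. As $x$ is a function of $(Y,F)$, \eqref{eq:ref1} at stage $j^*+1$ yields
\begin{equation}
2\bar d\leq I(\mathsf O;Y_{T^c}|V)+O(na/G). \label{eq:key1}
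\end{equation}

When \eqref{eq:ref2} is summed over the stages $1,\dotsc,j^*$, the terms in $\bar d^j$ telescope, and the total is $O(Gna)$. So $H(\cL)=O(G\ell na)$ by Lemma~\ref{le:halve} and \eqref{eq:levels}. Moreover, $h(Y_T)\leq|T|(nh_0+\cE)$ and $|T|\cE\leq a\tau\cE=2na/G$. Together with \eqref{eq:budget2}, these give
\[
\Gamma\triangleq|T^c|nh_0-h(Y_{T^c}|V)\leq n\Lambda+H(\cL)+|T|\cE=O(G\ell na).
\]
Put $\hat S_i=\E[S_i|V]$ and $D_\Sigma=\sum_{r\in T^c}\E D(P_{Y_r|V}\|\CN(\hat S_{i(r)},I))$, where $i(r)$ is the group of $r$. Lemma~\ref{le:feedback} applies to the relays in $T^c$, and the pinning rule ensures that $B\leq M\cE/\tau=2na/(G^3\ell)$. Hence
\begin{equation}
\frac{D_\Sigma}{1-\rho}\leq\Gamma+O\big(\rho\Gamma+\sqrt{\Gamma B}+B\big)=\Gamma+O(na/G). \label{eq:key2}
\end{equation}

{\em 4) Comparison with a network without sources.}
Let $U=(V,\mathsf O)$, with true density $P$. As $\cL$ is discrete, the entropy of $(U,Y_{T^c})$ is at least that of $(W,\mathsf O,Y,F)$, which is $H(W)+(M+K+1)nh_0$. Subtracting $h(Y_{T^c}|U)$, we get
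\begin{equation}
\E\ln P(U)\leq-H(W)-(|T|+K+1)nh_0-\Gamma-I(\mathsf O;Y_{T^c}|V). \label{eq:P}
\end{equation}

Define another law $Q$ for $U$ by the following experiment:
\begin{enumerate}
\item Draw $d^0,\dotsc,d^{j^*}$ independently from $\nu$, and set $\sigma_t=Me^{d_t}$.
\item Give each pinned relay an independent $\CN(0,I)$ observation. Independently for each group, give its other relays the vectors $\tilde Y_r$ of Lemma~\ref{le:rhc}.
\item Run the encoders of the relays and the hub, and call the relays' scaled inputs $\tilde x$. Use noise of variance $\sigma_t^2$ in \eqref{eq:mac}. Generate $F_0$ as before, and let $F_v=N_v$ for $v\neq0$.
\item Draw $W$ from the true conditional law $P(W|\mathsf O,F)$. Then compute the strings in order, using the same functions as before with $\tilde x$ in place of $x$.
\end{enumerate}

Fix a realization of the true system. Each $\tilde x_r$ depends only on $(\tilde Y_r,F)$. By Lemma~\ref{le:halve}, once the other components of $U$ are matched, the experiment reproduces the true strings exactly when $\tilde Y_r\in A_r$ for all $r\in T^c$. Here the sets $A_r$ are determined by $V$, and the true $Y_r$ lies in $A_r$ almost surely.

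On this event, $\tilde x$ and the true $x$ lie in the same box, so $|y[t]-u[t]^T\tilde x[t]|\leq|z[t]|+3\sigma_t$. It follows that
\begin{multline*}
Q(U)\geq P(W|\mathsf O,F)\;\prod_{j=0}^{j^*}\nu(d^j)\;\varphi(N_0)\prod_{v\neq0}\varphi(F_v)\prod_{r\in T}\varphi(Y_r)\\
\times\prod_t\frac{e^{-2|z[t]|^2-18}}{\pi\sigma_t^2}\times\Pr\{\tilde Y_r\in A_r\text{ for all }r\in T^c\}.
\end{multline*}
Apply Lemma~\ref{le:rhc} in each group $i$, with $f_r$ the indicator of $A_r$, $\mu_r=P_{Y_r|V}$, and $\zeta=\hat S_i$. The expected logarithm of the last factor is then at least $-D_\Sigma/(1-\rho)-a\cE/\rho$. Also, $\E\ln\varphi(F_v)\geq-nh_0-ns_v$ and $\E\ln\varphi(Y_r)\geq-nh_0-\cE$. Using \eqref{eq:levels}, we obtain
\begin{equation}
\E\ln Q(U)\geq-H(W|\mathsf O,F)-(|T|+K)nh_0-|T|\cE-2\bar d-\frac{D_\Sigma}{1-\rho}-\frac{a\cE}\rho-O(Gn\ell). \label{eq:Q}
\end{equation}

Relative entropy is nonnegative, so $\E\ln Q(U)\leq\E\ln P(U)$. Comparing \eqref{eq:P} with \eqref{eq:Q},
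\[
I(W;\mathsf O,F)\leq\big[2\bar d-I(\mathsf O;Y_{T^c}|V)\big]+\Big[\frac{D_\Sigma}{1-\rho}-\Gamma\Big]+|T|\cE+\frac{a\cE}\rho+O(Gn\ell).
\]
The two brackets are at most $O(na/G)$ by \eqref{eq:key1} and \eqref{eq:key2}. For the other terms, $|T|\cE\leq2na/G$, $a\cE/\rho=2na/(\kappa G^2)$, and $Gn\ell=na/G$. This establishes \eqref{eq:goal}, and with it Theorem~\ref{th:many}.
\end{IEEEproof}

\begin{remark}
In this proof the hub's decoder knows both $\Omega$ and $u$. So Theorem~\ref{th:many} remains true if all phases in the network are revealed to all decoders at the end of the block.
\end{remark}

\section{Concluding Remarks}

Together with the known two- and three-node results, Theorem~\ref{th:four} shows that the cut-set bound is the equal-rate capacity of all reciprocal phase-fading AWGN $K$-way channels if and only if $K\leq3$. With three nodes, every cut has a single node on one side, and reciprocity makes the direction into that node the binding one. No binding cut then requires two receivers to combine their observations. This feature is lost at four nodes.

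For large $K$, Theorem~\ref{th:many} and Lemma~\ref{le:cut} place the worst ratio $\overline C/C$ over reciprocal channels between $K^{1/6-o(1)}$ and $2K$. We have not determined the exponent, and we have not optimized the constants in either theorem. The equal rates in Theorem~\ref{th:many} are small, so it concerns ratios of rates and of powers, and does not give a large additive gap per node.

Phase fading helps the three-node result by removing the coherent-combining gain from the cut-set bound. With many nodes it also limits what a receiver can compute from superposed signals, as Lemma~\ref{le:refine} shows. The cut-set bound does not account for this second effect.

\begin{thebibliography}{99}

\bibitem{shannon} C.~E. Shannon, ``Two-way communication channels,'' in {\em Proc. 4th Berkeley Symp. Math. Statist. Probab.}, 1961.

\bibitem{han} T.~S. Han, ``A general coding scheme for the two-way channel,'' {\em IEEE Trans. Inf. Theory}, 1984.

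\bibitem{ong} L.~Ong, ``Capacity results for two classes of three-way channels,'' arXiv:1208.0063, 2012.

\bibitem{xie} L.-L. Xie, ``A greedy omnidirectional relay scheme,'' arXiv:0901.1503, 2009.

\bibitem{kgg} G.~Kramer, M.~Gastpar, and P.~Gupta, ``Cooperative strategies and capacity theorems for relay networks,'' {\em IEEE Trans. Inf. Theory}, 2005.

\bibitem{adt} A.~S. Avestimehr, S.~N. Diggavi, and D.~N.~C. Tse, ``Wireless network information flow: A deterministic approach,'' {\em IEEE Trans. Inf. Theory}, 2011.

\bibitem{nnc} S.~H. Lim, Y.-H. Kim, A.~El~Gamal, and S.-Y. Chung, ``Noisy network coding,'' {\em IEEE Trans. Inf. Theory}, 2011.

\bibitem{nd} U.~Niesen and S.~N. Diggavi, ``The approximate capacity of the Gaussian $N$-relay diamond network,'' arXiv:1008.3813, 2010.

\bibitem{wo} X.~Wu and A.~\"Ozg\"ur, ``Cut-set bound is loose for Gaussian relay networks,'' {\em IEEE Trans. Inf. Theory}, 2018.

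\bibitem{lo} J.~Liu and A.~\"Ozg\"ur, ``Capacity upper bounds for the relay channel via reverse hypercontractivity,'' arXiv:1811.11303, 2018.

\bibitem{egn} A.~El~Gamal, A.~Gohari, and C.~Nair, ``A strengthened cutset upper bound on the capacity of the relay channel and applications,'' arXiv:2101.11139, 2021.

\bibitem{co} T.~A. Courtade and A.~\"Ozg\"ur, ``Approximate capacity of Gaussian relay networks: Is a sublinear gap to the cutset bound plausible?'' in {\em Proc. IEEE ISIT}, 2015.

\bibitem{wyd} R.~Wydaeghe, ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.

\bibitem{ng} B.~Nazer and M.~Gastpar, ``Computation over multiple-access channels,'' {\em IEEE Trans. Inf. Theory}, 2007.

\bibitem{lhv} J.~Liu, R.~van Handel, and S.~Verd\'u, ``Second-order converses via reverse hypercontractivity,'' arXiv:1812.10129, 2018.

\bibitem{morss} E.~Mossel, R.~O'Donnell, O.~Regev, J.~E. Steif, and B.~Sudakov, ``Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami--Beckner inequality,'' {\em Israel J. Math.}, 2006.

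\bibitem{xk} L.-L. Xie and P.~R. Kumar, ``An achievable rate for the multiple-level relay channel,'' {\em IEEE Trans. Inf. Theory}, 2005.

\bibitem{borell} C.~Borell, ``Positivity improving operators and hypercontractivity,'' {\em Math. Z.}, 1982.

\bibitem{gsv} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' {\em IEEE Trans. Inf. Theory}, 2005.

\bibitem{dj} A.~G. Davoodi and S.~A. Jafar, ``Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT,'' {\em IEEE Trans. Inf. Theory}, 2016.

\bibitem{littlestone} N.~Littlestone, ``Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,'' {\em Mach. Learn.}, 1988.

\bibitem{follmer} H.~F\"ollmer, ``An entropy approach to the time reversal of diffusion processes,'' in {\em Stochastic Differential Systems}, Springer, 1985.

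\bibitem{lehec} J.~Lehec, ``Representation formula for the entropy and functional inequalities,'' {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 2013.

\bibitem{montanari} A.~Montanari, ``Estimating random variables from random sparse observations,'' {\em Eur. Trans. Telecommun.}, 2008.

\bibitem{rt} P.~Raghavendra and N.~Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in {\em Proc. ACM-SIAM SODA}, 2012.

\end{thebibliography}

\end{document}
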